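# MIS with Linear Messages in the Congested Clique and in Dynamic Multigraph Streams: A Tight Fibonacci Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konrad's $O(\log\log\Delta)$-round congested clique algorithm for maximal independent set (MIS) simulates the random order Greedy algorithm. It can be implemented by broadcasting $\tilde O(n)$ parities of edge indicators in about $2\log_2\log\Delta$ rounds. We determine how far algorithms of this kind can be improved. If the nodes broadcast parities for $r$ rounds and the MIS is read off the broadcasts, then the optimal total number of bits is $n\Delta^{1/(F_{r+2}-1)}$, up to a factor $2^{O(r)}\operatorname{polylog} n$. Here $F_i$ is the $i$th Fibonacci number. With $\tilde O(n)$ bits, the optimal number of rounds is $\log_\varphi(\log\Delta/\log\log n)\pm O(1)$, where $\varphi$ is the golden ratio.

The same trade-off holds between passes and space for arbitrary algorithms on dynamic multigraph streams. For $\Delta=n$ and every fixed $r\ge2$, this improves polynomially on the lower bound $n^{1+1/(2^r-1)-o(1)}$ that follows from [Assadi, Konrad, Naidu, Sundaresan, STOC '24]. The upper bound is a new simulation of Greedy, and the lower bound applies to finding any MIS.

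## 1 Introduction

**The Congested Clique Model.** In the congested clique, every vertex of an $n$-vertex graph $G$ is a processor that knows its incident edges. In each round, it may send $O(\log n)$ bits to every other processor. Konrad [17] and Ghaffari et al. [14] showed that $O(\log\log\Delta)$ rounds suffice for MIS on graphs of maximum degree $\Delta$. A superconstant lower bound in this model would imply new circuit lower bounds [13]. We therefore study optimality within a class of algorithms that retains the main features of [17].

The algorithm of [17] alternates between two steps. First, the subgraph induced by the uncovered vertices in a prefix of a random order is collected, and Greedy is run on it. Second, the vertices announce whether they are still uncovered. Each such phase reduces the maximum degree to roughly its square root. With a budget of $\tilde O(nb)$ bits, $p$ phases take $2p-1$ steps and handle degree $b^{2^p-1}$. We call this the *square-root schedule*.

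**Linear Protocols and Dynamic Streams.** Both steps can be carried out with linear sketches [2, 3], so the schedule runs in the following two models.

- In a *linear protocol*, the nodes of a simple graph broadcast parities of subsets of their edge indicators. The subsets used in a round are determined by shared random bits and the broadcasts of earlier rounds. The output is a function of the random bits and all broadcasts. The *cost* is the total number of bits broadcast, which may be spread unevenly over the nodes.
- A *dynamic stream* is a polynomially long sequence of edge insertions and deletions in which no multiplicity becomes negative. Parallel edges are allowed. The graph consists of the pairs with positive final multiplicity, and degrees count distinct neighbors. An algorithm makes several passes, which we also call rounds. Its *cost* is its memory in bits, and its output is a function of its final memory state and its random bits. It need not be linear.

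**Results.** Let $F_0=0$, $F_1=1$ and $F_{i+1}=F_i+F_{i-1}$. Throughout, $r\ge1$, and $\Delta$ is a known degree bound with $2\le\Delta\le n$. We first show that the square-root schedule is not optimal.

**Theorem 1.** *There are an $r$-round linear protocol and an $r$-pass dynamic streaming algorithm, both of cost $O(r\,n\,\Delta^{1/(F_{r+2}-1)}\log^3 n)$, that output the random order Greedy MIS with high probability.*

Our main result is a matching lower bound.

**Theorem 2 (Main Result).** *Suppose that an $r$-round linear protocol, or an $r$-pass algorithm for dynamic multigraph streams, has cost at most $s$, where $s\ge n$. Suppose that it outputs some MIS with probability at least $1/2$ on every $n$-vertex input of maximum degree at most $\Delta$. Then*
$$s\ \ge\ \frac{n\,\Delta^{1/(F_{r+2}-1)}}{2^{O(r)}\log^2 n}.$$

**Corollary 1.** *Let $n$ be large and $\log^5 n\le B\le\Delta$. In both models, the optimal number of rounds at cost $nB$ is $\log_\varphi(\log\Delta/\log B)\pm O(1)$, where $\varphi=(1+\sqrt5)/2$.*

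Thus, the leading constant $2$ of the square-root schedule can be lowered to $1/\log_2\varphi\approx1.44$, and no further in these models.

The closest earlier result is due to Assadi, Konrad, Naidu and Sundaresan [8]. They proved that $r$ passes require space $n^{1+1/(2^r-1)-o(1)}$, even without deletions. Their bound agrees with the square-root schedule if a phase is counted as one pass, whereas the dynamic stream implementation spends two (see [5, Section 2.1.1]). For $\Delta=n$, the exponents of $n$ compare as follows.

| Rounds $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Square-root schedule (odd $r$) | 2 | | 4/3 | | 8/7 |
| Lower bound of [8] | 2 | 4/3 | 8/7 | 16/15 | 32/31 |
| Theorems 1 and 2 | 2 | 3/2 | 5/4 | 8/7 | 13/12 |

Theorem 2 does not cover congested clique algorithms with arbitrary messages, and its streaming part uses parallel edges.

**Techniques.** Our algorithm never waits for the uncovered vertices to be announced. It maintains a public superset of them, which is more accurate for vertices early in the order. In every round, the $i$th vertex reports $\tilde O(bn/i)$ early neighbors from this superset. The accuracy of the superset is a power function of the rank, and one round turns its exponent $z$ into $1/(1+z)$. This produces ratios of Fibonacci numbers.

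For the lower bound, an instance on $m_j$ vertices hides about $m_j/m_{j-1}$ instances on $m_{j-1}$ vertices. With $B$ bits per vertex, the first round reveals about $Bm_{j-1}^2/m_j$ bits on each hidden instance. Standard round elimination makes this quantity smaller than one, which leads to the exponent $1/(2^r-1)$.

We let it be much larger. We prove that the success probability is exponentially small in the number of hidden instances. A hidden instance itself hides about $m_{j-1}/m_{j-2}$ instances, so we can afford to *guess* that many revealed bits. The requirement becomes
$$Bm_{j-1}^2/m_j\ll m_{j-1}/m_{j-2},\qquad\text{that is,}\qquad m_j\gg B\,m_{j-1}m_{j-2}.$$
To sustain this induction, the bound on the revealed information must itself fail with exponentially small probability. This is the content of our main lemma (**Lemma 7**).

**Origin of the Ideas.** The residual sparsity of Greedy is from [2, 17]. Budgets inversely proportional to the rank were used for correlation clustering in [9]. Our hard instances use nested subinstances as in [4, 5, 7, 8], two halves that exclude each other as in [6, 7, 11], and deletions that isolate the subinstances as in [5, 12]. Removing side information by guessing it and applying a direct product bound is also a known device; see for example [1].

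**Further Related Work.** Assadi, Kol and Zhang [7] proved that MIS needs $\Omega(\log\log n)$ rounds if *every* node broadcasts only polylogarithmically many bits per round. This restriction excludes the algorithm of [17]. Censor-Hillel et al. [10] constructed graphs on which repeated sampling followed by Greedy needs $\Omega(\log\log n)$ iterations. For the LOCAL model, Khoury and Schild [16] recently proved a lower bound of $\Omega(\log n/\log\log n)$ rounds.

**Outline.** Section 2 collects notation and tools. Section 3 adapts residual sparsity to prefixes of the order. Section 4 proves Theorem 1, and Section 5 proves Theorem 2. Section 6 lists open questions.

## 2 Preliminaries

Logarithms are binary. "With high probability" means with probability at least $1-1/n$ for large $n$. A vertex is *uncovered* with respect to an independent set $I$ if it is neither in $I$ nor adjacent to $I$.

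**Sparse Recovery.** Over $\mathbb F_2$, and over $\mathbb F_p$ for a prime $n<p\le\operatorname{poly}(n)$, there is a linear map with $O(\kappa\log n)$ output bits that is injective on length-$n$ vectors with at most $\kappa$ nonzero entries. Parity check matrices of BCH and Reed–Solomon codes have this property.

**Kolmogorov Complexity.** We write $C(x\mid z)$ for the length of a shortest program that outputs $x$ on input $z$. For every $z$ and every integer $q$, fewer than $2^q$ strings satisfy $C(x\mid z)<q$.

**Theorem 3 (Kolmogorov–Levin, see [18]).** *For strings $x,y,w$ of length at most $N$ and every string $z$,*
$$C(x,y\mid z)=C(x\mid z)+C(y\mid x,z)\pm O(\log N).$$
*Consequently,*
$$C(x,y,w\mid z)+C(w\mid z)\le C(x,w\mid z)+C(y,w\mid z)+O(\log N).$$
*The constants do not depend on $z$.*

**Concentration Bounds.** We use two Chernoff bounds. A hypergeometric variable $X$ satisfies $\Pr[X\ge R]\le2^{-R}$ whenever $R\ge6\,\mathbb E X$ (see [15]). If each of $N$ events has probability at most $\eta$ conditioned on the past, then more than $2\eta N$ of them occur with probability at most $e^{-\eta N/3}$. We also need the following lemma.

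**Lemma 1.** *In each step of a finite random process, the past determines two nonnegative numbers. A fresh fair coin declares one of them* paid *and the other* kept*. Suppose that the paid numbers always sum to at most $S>0$, and let $a>0$. Then, with probability at least $1-2^{-a}$, at most $4a$ kept numbers exceed $S/a$, and the other kept numbers sum to at most $4S$.*

*Proof.* Replace every number $z$ by $\min\{1,az/S\}$. Let $\alpha_i$ and $\beta_i$ be the resulting kept and paid numbers of step $i$. The function
$$(y,z)\mapsto\tfrac12\big((3/2)^y2^{-z}+(3/2)^z2^{-y}\big)$$
is convex and is at most $1$ at the corners of $[0,1]^2$. Hence $\mathbb E\prod_i(3/2)^{\alpha_i}2^{-\beta_i}\le1$. Since $\sum_i\beta_i\le a$, Markov's inequality gives
$$\Pr\Big[\sum_i\alpha_i\ge4a\Big]\le2^a(2/3)^{4a}\le2^{-a}.$$
Both conclusions follow from $\sum_i\alpha_i<4a$. ∎

## 3 Residual Sparsity on Prefixes

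Greedy scans a uniformly random order $v_1,\dots,v_n$ and selects each vertex that is uncovered when it is reached.

**Lemma 2 (Residual sparsity [2, 17]).** *With probability at least $1-n^{-8}$, for all $t\ge1$, the vertices that are uncovered after $t$ iterations induce a graph of maximum degree at most $10(n/t)\ln n$.*

The *rank* of $v_i$ is $\pi(v_i)=i/n$. For $1/\Delta<\alpha\le1$, let $I(\alpha)$ be the set of selected vertices of rank at most $\alpha$, and let $U(\alpha)$ be the set of vertices that it leaves uncovered. By convention, $I(1/\Delta)=\emptyset$ and $U(1/\Delta)=V$. The sets $U(\alpha)$ shrink as $\alpha$ grows.

**Lemma 3.** *There is a constant $c$ such that the following holds with probability $1-O(n^{-3})$. For all $\alpha\in[1/\Delta,1]$ and $\beta\in(0,1]$, every $v\in U(\alpha)$ has at most $c(1+\beta/\alpha)\log n$ neighbors in $U(\alpha)$ of rank at most $\beta$.*

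*Proof.* Fix a vertex $v$ and integers $0\le t<t'\le n$, and condition on $v_1,\dots,v_t$. Suppose that $v$ has $D$ uncovered neighbors at this point. The number of them among $v_{t+1},\dots,v_{t'}$ is hypergeometric with mean $D(t'-t)/(n-t)\le Dt'/n$. It therefore exceeds $6Dt'/n+6\log n$ with probability at most $n^{-6}$. We take a union bound over $v$, $t$ and $t'$.

For $\alpha=1/\Delta$, use $t=0$ and $D\le\Delta=1/\alpha$. Otherwise use $t=\lfloor\alpha n\rfloor\ge\alpha n/2$, for which Lemma 2 gives $D\le20\ln(n)/\alpha$. ∎

## 4 Simulating Greedy with a Fibonacci Schedule

### 4.1 Algorithm

Let $b=\Delta^{1/(F_{r+2}-1)}$. For $0\le j\le r$ and $z\in(0,1]$, define
$$f_j=b\,(b\Delta)^{-1/F_{j+2}},\qquad h_j(z)=f_j\,(f_j/z)^{F_j/F_{j+1}}.$$
Then $1/\Delta=f_0<f_1<\dots<f_r=1$. The function $h_j$ is non-increasing, and $h_j(f_j)=f_j$. Moreover, $h_j(1)=(b^{F_{j+2}-1}/\Delta)^{1/F_{j+1}}\ge1/\Delta$.

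After $j$ rounds, Greedy will have been simulated up to rank $f_j$. A later vertex of rank $z$ will have been publicly checked against the selected vertices up to rank $h_j(z)$.

> **Algorithm 1.** Choose a random order. Set $I\gets\emptyset$ and $\Lambda\gets V$. For $j=0,\dots,r-1$, do the following.
>
> 1. **Report (one round).** Every $v\in\Lambda$ reports whether it has a neighbor in $I$. It also reports its neighbors in $\Lambda$ of rank at most $\beta_v=\min\{\pi(v),h_{j+1}(\pi(v))\}$, provided that there are at most $\kappa_v=2cb\log(n)/\pi(v)$ of them.
> 2. **Continue Greedy.** Remove from $\Lambda$ the vertices that have a neighbor in $I$. Using the reported edges, run Greedy on the vertices of $\Lambda$ of rank at most $f_{j+1}$. Add the selected vertices to $I$.
> 3. **Filter.** Remove from $\Lambda$ all vertices of rank at most $f_{j+1}$, and all vertices that reported a neighbor which is now in $I$.
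>
> Output $I$.

### 4.2 Analysis

The schedule is chosen so that
$$\beta\le h_{j+1}(z)\iff \frac{\beta}{h_j(\beta)}\le\frac bz. \tag{1}$$
Indeed, the left side says that $z^{F_{j+1}}\beta^{F_{j+2}}\le f_{j+1}^{F_{j+3}}$. The right side says that $z^{F_{j+1}}\beta^{F_{j+2}}\le b^{F_{j+1}}f_j^{F_{j+2}}$. Both bounds equal $b^{F_{j+3}}/(b\Delta)$.

**Lemma 4.** *Assume the event of Lemma 3. After $j$ rounds, $I=I(f_j)$ and $U(f_j)\subseteq\Lambda\subseteq V\setminus I$. Furthermore, every $v\in\Lambda$ belongs to $U(\min\{f_j,h_j(\pi(v))\})$.*

*Proof.* The claim holds for $j=0$. Assume it for $j$, and consider the next round.

We first show that no $v\in U(f_j)$ exceeds its budget. Let $\alpha=\min\{f_j,h_j(\beta_v)\}$. Since $h_j$ is non-increasing, every vertex of $\Lambda$ of rank at most $\beta_v$ lies in $U(\alpha)$. The vertex $v$ lies in $U(\alpha)$ as well. If $\alpha=h_j(\beta_v)$, then $\beta_v/\alpha\le b/\pi(v)$ by (1). Otherwise $h_j(\beta_v)>f_j$, so $\beta_v<f_j=\alpha$. In both cases, Lemma 3 bounds the number of neighbors to be reported by $\kappa_v$.

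The removal in Step 2 leaves exactly $U(f_j)$. A vertex of this set with $\pi(v)\le f_{j+1}$ has $\beta_v=\pi(v)$, so it reported all its earlier neighbors in $U(f_j)$. Step 2 therefore computes $I(f_{j+1})$.

Step 3 removes all newly selected vertices and no vertex of $U(f_{j+1})$. Let $v$ survive Step 3. Then $\beta_v=h_{j+1}(\pi(v))\le f_{j+1}$, and $v$ has no neighbor in $I(f_j)$. A neighbor in $I(\beta_v)\setminus I(f_j)$ would belong to $U(f_j)$ and would have been reported. Hence $v\in U(\beta_v)$. ∎

**Theorem 1 (restated).** *Algorithm 1 outputs the Greedy MIS with high probability. It can be implemented with $r$ rounds and cost $O(rnb\log^3n)$, both as a linear protocol and on dynamic streams.*

*Proof.* Correctness is Lemma 4 with $j=r$. The sets $I$ and $\Lambda$ are known before each round.

In a linear protocol, $v$ broadcasts $\lceil4\log n\rceil$ random parities of its edges to $I$. These detect a neighbor except with probability $n^{-4}$. (We may assume $r\le n$.) It also broadcasts a $\kappa_v$-sparse recovery sketch of the edges to be reported. The sketch is decoded only if no neighbor in $I$ is detected.

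On a stream, we count the edges from $v$ to $I$ with multiplicity. We use sparse recovery modulo a prime larger than $n$ and the stream length.

In both cases, a round uses $\sum_vO(\kappa_v\log n)=O(nb\log^3n)$ bits. ∎

## 5 Lower Bound

Both parts of Theorem 2 follow from one communication game. Let $\mathbb A$ be $\mathbb Z_2$ or $\mathbb Z$. Each of several players holds a vector over $\mathbb A$, indexed by vertex pairs. The input graph is the support of the sum of these vectors. In each round, the players write $s$ bits each on a blackboard, one after the other in a fixed order. The messages are arbitrary, and the output is a function of the blackboard.

### 5.1 Construction

**Parameters.** Let $\gamma=\lceil c'\log n\rceil$, where $c'$ is a sufficiently large absolute constant. Set
$$\eta=8^{-r-1},\qquad\theta=320\cdot4^r\gamma/\eta^3,\qquad B=\lceil rs/n\rceil.$$
Let $m_{-1}=1$ and $t_0=\theta$, and define
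$$m_j=4t_jm_{j-1}\quad(j\ge0),\qquad t_j=\theta Bm_{j-2}\quad(j\ge1).$$
By induction, $m_j=(4\theta B)^{F_{j+2}-1}(4\theta)^{F_{j+1}}$. Since $F_{r+1}\le F_{r+2}-1$, we obtain
$$m_r\le(16\theta^2B)^{F_{r+2}-1}. \tag{2}$$
We assume that $m_r\le\Delta$ and show that the game cannot then be solved in $r$ rounds.

For $\mathbb A=\mathbb Z_2$, let $Q_j=2$. For $\mathbb A=\mathbb Z$, let $W_0=1$, let $Q_j$ be the least power of two that is at least $2jm_{j-1}^2W_{j-1}$, and let $W_j=jQ_j$.

**Instances.** An instance of level $j$ has $j+1$ players and $m_j$ vertices. The vertices are divided into $2^{j+1}$ fixed *parts* of equal size. All vectors vanish on pairs inside a part.

At level $0$, there are two parts of size $2t_0$ with a fixed perfect matching between them. The only player holds independent uniform bits on the matching pairs and zeros elsewhere.

For level $j\ge1$, write $k=2^j$ and $t=t_j$. The vertex set consists of two *halves* of $k$ parts each. Every part consists of $2t$ *blocks* of size $m_{j-1}/k$, arranged in $t$ pairs of *twins*. A *link* is a pair of blocks in different parts of the same half. It stands for all vertex pairs between these two blocks. This layout is fixed. The random choices are the following.

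1. In every pair of twins, a fair coin makes one block *kept* and the other a *decoy*. A link is *clean* if both its blocks are kept, and *noisy* otherwise.
2. Each half has $t$ *cells*. In every part, the kept blocks are assigned to the cells of that half by a uniformly random bijection. A cell thus has one block from each of $k$ parts, and we identify it with the vertex set of level $j-1$.
3. Every cell receives an independent instance of level $j-1$. Let $y$ be the vector that equals the sum of the vectors of this instance inside each cell, and is zero elsewhere.
4. Players $1,\dots,j$ receive vectors $x_1,\dots,x_j$. Their entries on all links are independent and uniform in $\{0,\dots,Q_j-1\}$. Their other entries are zero.
5. Player $j+1$ receives $y-\sum_{i\le j}x_i$ on the clean links, the value $1$ on every pair of decoy vertices from different halves, and zero elsewhere.

We call the outcome $\omega$ of Steps 1 and 2 the *hidden structure*. Over $\mathbb Z$, induction shows that the sum of all vectors is nonnegative. It also shows that all entries of the vectors and of their sum are at most $W_j$ in absolute value.

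A vertex set *solves* an instance if its intersection with the vertices of the instance is an MIS of the graph of the instance.

**Lemma 5.** *A set that solves an instance of level $j\ge1$ solves at least $t$ of its $2t$ cells.*

*Proof.* The decoy vertices of the two halves are completely joined, so in one half the set contains no decoy vertex. Each cell of that half induces the graph of its own instance. All other neighbors of its vertices are decoy vertices of the same half. The set is therefore independent and maximal within each of these cells. ∎

### 5.2 Analysis

Let $\ell_r=\lfloor n/m_r\rfloor$, $\ell_{j-1}=2t_j\ell_j$ and $a_j=\eta t_j\ell_j$. The numbers $a_j$ are integers. Since $\ell_{j-1}m_{j-1}=\ell_jm_j/2$, we have
$$n/2^{r+1}\le\ell_jm_j\le n\qquad(0\le j\le r). \tag{3}$$

Consider $\ell_j$ independent, vertex-disjoint instances of level $j$, where player $i$ holds the $i$th vector of each. Let $p_j$ be the largest probability with which a $j$-round protocol solves at least $4^{j-r}\ell_j$ of them. Random bits can be fixed by averaging, so deterministic protocols attain $p_j$. We will show that $p_j\le5\cdot2^{-a_j}$.

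**Lemma 6.** $p_0\le2^{-a_0}$.

*Proof.* Without communication, the output is a fixed set. It is correct on each matching pair with probability at most $1/2$, independently. A union bound over the set of solved instances gives $p_0\le2^{\ell_0}\cdot2^{-2t_04^{-r}\ell_0}\le2^{-a_0}$. ∎

Now fix $j\ge1$ and write $a=a_j$. The $\ell_j$ instances have $L=\ell_{j-1}$ cells and $N=kL$ pairs of twins in total. Note that $a=\eta L/2$ and $2\le k\le2^r$.

We regard $x=(x_1,\dots,x_j)$, taken over all instances, as a uniformly random bit string. It is independent of $\omega$ and of the instances in the cells. For a set $A$ of links, let $x_A$ be the substring on $A$, and let $|x_A|$ be its length in bits.

The next lemma says that a short message about $x$ reveals little about the links inside most cells, even to someone who knows $x$ on all other clean links. Set
$$\lambda=\frac{20rs}{\eta^2t}+\frac{85\gamma k^2L}{\eta^2}.$$

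**Lemma 7.** *Let $M$ be a function of $x$ with at most $2^{rs}$ values. With probability at least $1-4\cdot2^{-a}$ over $(x,\omega)$, there is a set $\mathcal G$ of at least $(1-4^{-r})L$ cells with the following property. If $Y$ is the set of links inside the cells of $\mathcal G$, and $Z$ is the set of all other clean links, then*
$$\Pr_X\big[X_Y=x_Y\ \big|\ X_Z=x_Z,\ M(X)=M(x)\big]\le2^{\lambda-|x_Y|}, \tag{4}$$
*where $X$ is a fresh uniform string.*

*Proof.* All complexities below are conditional on the parameters, the table of $M$, and the value $M(x)$. By counting, the complexity of $x$ is at least $|x|-rs-a$ except with probability $2^{-a}$. Fix such an $x$. From now on, only $\omega$ is random.

*The exposure process.* We reveal $\omega$ in $N$ steps, one per pair of twins. We treat one half after the other, and within a half one part after the other. A step reveals first which twin is kept and then its cell. The kept block also receives two flags, *tracked* and *accepted*, which are defined below. The *history* $H$, initially empty, lists the outcomes and flags of all completed steps.

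For a set $A$ of links, let
$$d(A)=|x_A|-C(x_A\mid H).$$
Every set to which we apply $d$ can be computed from $H$ and $O(\log n)$ further bits; this is why the flags are recorded in $H$. A step adds $O(\log n)$ bits to $H$, and $|x|\le\operatorname{poly}(n)$. Hence, for large enough $c'$, Theorem 3 gives the following for all such sets.

- (D1) $d(A)\ge-\gamma$, and $d(A)\le d(A')+\gamma$ if $A\subseteq A'$.
- (D2) $d(A)+d(A')\le d(A\cup A')+d(A\cap A')+\gamma$.
- (D3) One step changes $d(A)$ by at most $\gamma$.

Let $T$ be the set of links that touch no decoy revealed so far. Let $E_u$ be the set of links that contain block $u$. Define
$$\operatorname{loss}(A)=d(T)-d(T\setminus A).$$
Then $\operatorname{loss}(\emptyset)=0$, and $\operatorname{loss}(A)\ge-\gamma$ by (D1). For disjoint $A$ and $A'$, (D2) gives
$$\operatorname{loss}(A\cup A')\le\operatorname{loss}(A)+\operatorname{loss}(A')+\gamma. \tag{5}$$
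Consider a step in which $u$ becomes a decoy. Applying (D2) to $T\setminus E_u$ and $T\setminus A$, and then (D3) twice, we get
$$\operatorname{loss}_{\rm after}(A)\le\operatorname{loss}_{\rm before}(A)-\operatorname{loss}_{\rm before}(A\cap E_u)+3\gamma. \tag{6}$$

Let $S=rs+4\gamma tkN$. We now bound the losses of blocks, of links and of cells, in this order.

*Blocks.* For a block $u$, let $\rho(u)=\operatorname{loss}(E_u)+\gamma\ge0$, evaluated just before the step of $u$. If $u$ becomes a decoy, then $d(T)$ decreases by at least $\rho(u)-2\gamma$. Initially $d(T)\le rs+a$, and at the end $d(T)\ge-\gamma$. Therefore, in every outcome,
$$\sum_{u\text{ decoy}}\rho(u)\le rs+a+\gamma+2\gamma N\le S.$$
A kept block $u$ is *tracked* if $\rho(u)\le S/a$ and the sum of $\rho$ over $u$ and all previously tracked blocks is at most $4S$. By Lemma 1, except with probability $2^{-a}$, all but at most $4a$ kept blocks are tracked.

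*Links.* For a block $u$, let
$$\sigma(u)=\sum_v\big(\operatorname{loss}(\{uv\})+\gamma\big),$$
again evaluated just before the step of $u$. The sum is over the tracked blocks $v$ in earlier parts of the same half. All terms are nonnegative.

Fix a tracked block $v$, and follow $\operatorname{loss}(E_v)$ from just before its step until its half is finished. This takes at most $tk$ steps. The value starts at $\rho(v)-\gamma$ and ends at $-\gamma$ or more. For a decoy $u$ revealed in this period, $E_v\cap E_u$ equals $\{uv\}$ if $u$ lies in a later part, and is empty otherwise. By (6), the terms that $v$ contributes to $\sigma(u)$, summed over all decoys $u$, total at most $\rho(v)+4\gamma tk$. Hence, in every outcome,
$$\sum_{u\text{ decoy}}\sigma(u)\le4S+4\gamma tkN\le5S.$$
We apply Lemma 1 again. Except with probability $2^{-a}$, at most $4a$ kept blocks have $\sigma(u)>5S/a$, and the values $\sigma(u)$ of the other kept blocks sum to at most $20S$.

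*Cells.* For a kept block $u$, let $g(u)$ be the sum of those terms of $\sigma(u)$ for which $v$ lies in the cell assigned to $u$. The block $u$ is *accepted* if it is tracked, $\sigma(u)\le5S/a$, and $g(u)\le\sigma(u)/(\eta^2t)$.

At most $\eta^2t$ choices of the cell violate the last condition. If at least $\eta t$ cells are still available to $u$, it is therefore violated with conditional probability at most $\eta$. Fewer cells are available in at most $\eta N$ steps. Except with probability $e^{-\eta N/3}\le2^{-a}$, the last condition thus fails for at most $3\eta N$ kept blocks.

Assume that none of the four exceptional events occurs. Let $\mathcal G$ consist of the cells whose blocks are all accepted. The number of other cells is at most
$$8a+3\eta N\le5\eta kL\le4^{-r}L.$$

It remains to prove (4). Let $Y'$ be the growing set of links between two accepted blocks of the same cell. When $u$ is accepted, add its new links to $Y'$ one at a time, evaluating losses before the step. By (5), this increases $\operatorname{loss}(Y')$ by at most $g(u)$. No link of $Y'$ touches a decoy, so by (6) each step adds at most a further $3\gamma$. At the end, $Y\subseteq Y'$, and (D1) gives
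$$\operatorname{loss}(Y)\le\frac{20S}{\eta^2t}+3\gamma N+\gamma\le\lambda-\gamma.$$

At this point $T=Y\cup Z$. Let $P$ be the left side of (4). List the possible values of $X_Y$ by decreasing conditional probability, breaking ties lexicographically. Then $x_Y$ has position at most $1/P$. We can describe $x_T$ by a program for $x_Z$ together with this position, so
$$C(x_T\mid H)\le C(x_Z\mid H)+\log(1/P)+\gamma.$$
Equivalently, $|x_Y|+\log P\le\operatorname{loss}(Y)+\gamma$, which is at most $\lambda$. ∎

We now eliminate the first round.

**Lemma 8.** $p_j\le4\cdot2^{-a}+2^{\lambda+2L}p_{j-1}$.

*Proof.* Fix a deterministic protocol that attains $p_j$. Let $M(x)$ consist of the first-round messages of players $1,\dots,j$. The strings $x$ with a given value of $M$ form a product set $R_1\times\dots\times R_j$.

We construct a randomized $(j-1)$-round protocol for $L$ instances of level $j-1$. Its players $1,\dots,j$ hold vectors $z_1,\dots,z_j$, and we associate one input instance with each cell. Using public random bits, they sample:

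- a hidden structure $\omega$ and a uniformly random set $\mathcal G$ of cells, which define $Y$ and $Z$ as in Lemma 7;
- fresh instances for the cells outside $\mathcal G$, which replace the input instances there;
- a pair $(x_Z,M)$ distributed as $(X_Z,M(X))$ for a uniform string $X$;
- masks $\mu_1,\dots,\mu_j$ on $Y$, with independent entries that are uniform in $\mathbb Z_2$, or in $\{-W_{j-1},\dots,Q_j-1+W_{j-1}\}$ if $\mathbb A=\mathbb Z$.

Player $i$ sets $x_i=z_i+\mu_i$ on $Y$. It then privately chooses the entries of $x_i$ on the noisy links, uniformly subject to $x_i\in R_i$. If this is impossible, it sends arbitrary messages from then on.

The vector of player $j+1$ equals $-\sum_i\mu_i$ on $Y$, and the public samples determine it everywhere else. All players can therefore compute the messages of player $j+1$. In particular, the whole first round is known without communication. The players run the remaining $j-1$ rounds and restrict the output to the cells.

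We compare this simulation with a true execution. An outcome of the true experiment is a triple $(\omega,z,x)$, where $z$ lists the instances placed in the cells. Call the outcome *useful* if the protocol solves at least $4^{j-r}\ell_j$ instances and the conclusion of Lemma 7 holds. Useful outcomes have total probability at least $p_j-4\cdot2^{-a}$. For each of them, fix a set $\mathcal G$ as in Lemma 7. By Lemma 5, at least $2\cdot4^{j-1-r}L$ cells are solved. At least $4^{j-1-r}L$ of them lie in $\mathcal G$. The new protocol thus succeeds whenever it produces this outcome together with this $\mathcal G$.

Let $x_*$ be the substring on the noisy links. The true probability of the outcome is
$$\Pr[\omega]\,\Pr[z]\,\Pr[x_Z,M]\cdot\Pr[x_Y\mid x_Z,M]\cdot\Pr[x_*\mid x_Y,x_Z,M].$$
The simulation produces the outcome together with $\mathcal G$ with probability
$$2^{-L}\,\Pr[\omega]\,\Pr[z]\,\Pr[x_Z,M]\cdot q\cdot\Pr[x_*\mid x_Y,x_Z,M],$$
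where $q$ is the probability that $\mu_i=x_i-z_i$ on $Y$ for all $i$. The last factors agree because the preimage of $M$ is a product set.

Over $\mathbb Z_2$, we have $q=2^{-|x_Y|}$. Over $\mathbb Z$, the required values lie in the range of the masks, and there are at most $jLm_{j-1}^2/2$ mask entries. Hence
$$q\ge2^{-|x_Y|}\,(1+2W_{j-1}/Q_j)^{-jLm_{j-1}^2/2}\ge2^{-|x_Y|-L}.$$
By (4), the simulated probability is at least $2^{-\lambda-2L}$ times the true one. Summing over the useful outcomes gives $p_{j-1}\ge2^{-\lambda-2L}(p_j-4\cdot2^{-a})$. ∎

**Lemma 9.** *For $0\le j\le r$, we have $p_j\le5\cdot2^{-a_j}$.*

*Proof.* By Lemmas 6 and 8 and induction, it suffices to check for $j\ge1$ that
$$\lambda+2L+a_j+3\le a_{j-1}=\eta t_{j-1}L.$$
The left side is at most
$$\frac{20rs}{\eta^2t_j}+\frac{90\gamma4^rL}{\eta^2}.$$
The second term is at most $\eta t_{j-1}L/2$, since $t_{j-1}\ge\theta$. For the first term, (3) gives
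$$rs\le Bn\le2^{r+1}BLm_{j-1}=2^{r+3}BL\,t_{j-1}m_{j-2}.$$
Since $t_j=\theta Bm_{j-2}$, the first term is at most $160\cdot2^rt_{j-1}L/(\eta^2\theta)\le\eta t_{j-1}L/2$. ∎

**Theorem 2 (restated).** *If an $r$-round linear protocol, or an $r$-pass algorithm for dynamic multigraph streams, finds an MIS with probability at least $1/2$ at cost at most $s$, where $s\ge n$, then $s\ge n\Delta^{1/(F_{r+2}-1)}/(2^{O(r)}\log^2n)$.*

*Proof.* Suppose that $m_r\le\Delta$. Take $\ell_r$ independent instances of level $r$, and add isolated vertices to reach $n$ vertices. The maximum degree is less than $\Delta$.

A linear protocol yields an $r$-round protocol for the game over $\mathbb Z_2$. In each round, every player writes the requested parities of its own vector. Their sums are the parities of the input graph.

A streaming algorithm yields an $r$-round protocol over $\mathbb Z$. Each player feeds its vector to the algorithm as unit updates and then writes down the memory state. Only the last player deletes edges, and the final multiplicities are nonnegative, so the stream is valid. To bound its length, note that $W_j\le m_j^2W_{j-1}$. Also, $m_j\ge m_{j-1}m_{j-2}$ implies $\prod_{j\le r-2}m_j\le m_r$ by induction. Hence $W_r\le m_r^6$, and the stream has at most $n^9$ updates.

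In either case $p_r\ge1/2$. This contradicts Lemma 9, since $a_r\ge\eta\theta\ge320$. Therefore $m_r>\Delta$, and (2) gives
$$16\theta^2\lceil rs/n\rceil>\Delta^{1/(F_{r+2}-1)}.$$
The theorem follows from $s\ge n$ and $\theta=2^{O(r)}\log n$. ∎

*Proof of Corollary 1.* Recall that $F_{r+2}-1=\Theta(\varphi^r)$. For the upper bound, take the least $r$ with $F_{r+2}-1\ge5\log\Delta/\log B$. By Theorem 1, the cost is $O(rnB^{1/5}\log^3n)\le nB$.

For the lower bound, we may assume that $r\le2\log\log n$, since otherwise there is nothing to prove. Then $2^{O(r)}\log^2n\le B^{O(1)}$, and Theorem 2 gives $F_{r+2}-1=\Omega(\log\Delta/\log B)$. ∎

## 6 Conclusion

For linear protocols and for dynamic multigraph streams, the round complexity of MIS is now known up to an additive constant at every cost between $n\log^5n$ and $n\Delta$. Simulating random order Greedy is optimal in both models, once the square-root schedule is replaced by the Fibonacci schedule.

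Two questions remain. Does Theorem 2 hold when the nodes may broadcast arbitrary functions of their neighborhoods? Our reduction uses linearity to split the graph into random shares. Does it hold for arbitrary streaming algorithms when parallel edges are forbidden?
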